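# Exact Optimal Policies of Budgeted Multi-armed Bandits: Two Arms Are Turing Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

In a budgeted multi-armed bandit (MAB), every pull has a cost, and regret is measured against the best policy of a player who knows all the distributions. With deterministic costs, this player can simply pull an arm of best reward-to-cost ratio whenever the budget is large. In this paper, we ask what happens with random costs. For every Turing machine and input, we construct a bandit with two arms, both paying reward 1 and having finitely supported rational cost distributions with the same mean. Its optimal arm, read along an arithmetic progression of budgets, follows the run of the machine step by step. Hence it is undecidable whether an optimal policy eventually settles on one arm, or becomes periodic, even on a fixed grid of costs. Periodicity remains undecidable with three arms and a unique best ratio. We also prove that two arms with random costs are necessary for this behavior.

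**Keywords:** Budgeted Multi-Armed Bandits, Optimal Policy, Turnpike Theorems, Undecidability

## 1. Introduction

A budgeted MAB models repeated decisions that draw on a limited resource, such as bidding for advertisements or renting cloud machines. Each pull brings a reward and consumes part of a budget $B$, and play ends when the budget is exhausted. Learning algorithms with $O(\ln B)$ regret are known for deterministic costs [2] and for random costs [1, 3, 4, 5].

These guarantees compare the learner with $R^*$, the expected reward of the optimal policy for known distributions. Xia et al. [1] observe that this policy is NP-hard to compute, because deterministic arms already give the unbounded knapsack problem. They avoid it through their Lemma 1, by which always pulling the best-ratio arm loses at most twice that ratio.

Although NP-hard to compute, the knapsack policy has a simple shape. Gilmore and Gomory [6] showed that a best-ratio item is exactly optimal once the budget exceeds an explicit threshold. Such a statement is called a turnpike theorem. Similar simplicity is known in the renewal decision problem, a minimization counterpart with random sizes. There, optimal policies switch only finitely often for exponential distributions [7] and for several phase-type families [8].

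This suggests a question about the benchmark of [1]. *With random costs, does the optimal policy become simple when the budget is large, and can one tell how large the budget must be?*

We answer both parts in the negative.

1. Two arms with reward 1 and equal mean costs can simulate any Turing machine (Theorem 3). In everyday terms, the player has two loaded dice with the same mean, and wants to make as many throws as possible before the total exceeds the budget.
2. The existence of a turnpike is equivalent to the halting problem, and its threshold has no computable bound (Corollary 4). For one fixed two-armed bandit, finding the optimal arm needs time nearly linear in $B$ (Corollary 5).
3. The simulation also works when the best-ratio arm is unique, as is assumed in [1]. Three arms suffice (Theorem 8).
4. If at most one arm has a random cost, some optimal policy is eventually periodic, whatever the number of arms (Theorem 7).

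The construction faces two challenges. First, a budgeted bandit has no states in which to keep a program, because the same two distributions are used at every budget. Second, its Bellman equation only takes maxima of averages, and with unit rewards its initial values cannot be chosen.

For the first challenge, we store registers at selected residues of the budget, and keep all other residues at zero by large negative weights. For the second, we choose cost generating functions satisfying $1-P_2=(1-w)(1-P_1)$ for a polynomial $w$. The loss from pulling arm 1 then obeys a recurrence with the *signed* coefficients of $w$, and Pólya's theorem lets us make $P_1$ and $P_2$ probability distributions. A start-up phase turns the imposed initial values into an exact initial configuration.

Several works on other models are related. Balaji et al. [9] proved that finding an optimal action in a finite-horizon Markov decision process is EXPTIME-complete. Their construction stores the program in the state graph, which we do not have. Varonka and Watanabe [10] give decidable cases of reachability for Bellman operators. Berger et al. [11] showed that an optimal strategy for avoiding ruin need not be eventually constant in the wealth. Jiang and Zhao [12] give an approximation scheme for the renewal decision problem.

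We borrow two ideas. The coding of tapes by Cantor numbers follows Siegelmann and Sontag [13]. Folding many units into one time axis or counter has been used for neural networks [14] and robot games [15]. To our knowledge, neither universality nor undecidability has been shown before for budgeted bandits, with any number of arms.

## 2. Problem Setup

We use the model of [1] with known distributions. There are $K\ge2$ arms, and $[K]$ denotes $\{1,\dots,K\}$. A pull produces a reward and a cost in $[0,1]$, independently of other pulls. A pull whose cost exceeds the remaining budget earns nothing and ends the game.

We take costs on a grid $\{1/m,\dots,1\}$ and measure them in units of $1/m$. Thus costs lie in $[m]$, and the budget is the integer $k=\lfloor mB\rfloor$. Let $p_{ij}$ be the probability that arm $i$ costs $j$, and let $r_{ij}$ be its expected reward given that cost. These numbers are rational. Let $\mu_i^r$ and $\mu_i^c$ be the mean reward and mean cost. Then $R^*=V(k)$, where

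$$
Q_i(k)=\sum_{j\le k}p_{ij}\big(r_{ij}+V(k-j)\big),\qquad V(k)=\max_{i\in[K]}Q_i(k),\qquad k\ge0. \tag{1}
$$

Arm $i$ is *optimal at $k$* if $Q_i(k)=V(k)$. A *best-ratio arm* maximizes $\mu_i^r/\mu_i^c$. An *optimal policy* is a sequence $\pi(0),\pi(1),\dots$ in which $\pi(k)$ is optimal at $k$. A bandit has a *turnpike* if one arm is optimal at every $k$ beyond some threshold.

The following exchange argument shows that a turnpike, when it exists, has a finite certificate.

**Lemma 1.** *Let $k\ge2m$. If arm $i$ is optimal at $k-j$ for every $j$ with $p_{aj}>0$, then $Q_i(k)\ge Q_a(k)$. In particular, an arm that is optimal at $k-m,\dots,k-1$ is optimal at all larger budgets.*

*Proof.* Two pulls cannot overdraw the budget, so

$$
Q_a(k)=\mu_a^r+\mu_i^r+\sum_{j,l}p_{aj}p_{il}V(k-j-l)=\mu_i^r+\sum_lp_{il}Q_a(k-l)\le Q_i(k).
$$

The last claim follows by induction. ∎

A *machine* is a deterministic multitape Turing machine over $\{0,1\}$, with blank symbol 0, one halting state, and a set of *marked* states. Its input is a finite word on the first tape, starting at the head. We number its configurations $t=1,2,\dots$, and call $t$ marked if the $t$-th state is marked. Let $T$ be the number of the halting configuration, with $T=\infty$ if there is none. We write $x^+=\max\{x,0\}$.

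## 3. Constructions

Fix a machine and an input. We convert them into a register program, then into a scalar recurrence, and finally into two cost distributions.

### 3.1. A Register Program

We code a configuration by a vector $\gamma$ with entries in $[0,1]$. It contains an indicator $\gamma_q$ for each state $q$, and one number for each half of each tape. A half-tape $a_1a_2\cdots$, read outward from the head, has code $\sum_l2a_l3^{-l}$. The scanned cell belongs to the right half. If that half has code $u$, the scanned symbol is

$$
(3u-1)^+-(3u-2)^+. \tag{2}
$$

A *situation* $\sigma$ consists of a state and the scanned symbols. Removing a known first symbol $a$ maps $u$ to $3u-2a$, and inserting $a$ maps $u$ to $(u+2a)/3$. So in situation $\sigma$ the next code is a rational affine function $\Phi_\sigma(\gamma)$. For the halting state we take the identity.

For a situation $\sigma$ with state $q$, let $\nu_\sigma$ be $1-\gamma_q$ plus the number of scanned symbols that disagree with $\sigma$. It is affine in $\gamma$ and in the positive parts appearing in (2). We add a start situation $\sigma_0$, for which $\nu_{\sigma_0}=\sum_q\gamma_q$ and $\Phi_{\sigma_0}$ is constantly the code of the first configuration. If $\gamma$ is zero or a code, exactly one $\nu_\sigma$ vanishes, and the others are at least 1.

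Let $C_0\ge1$ be an integer bounding all coordinates $\Phi_{\sigma,l}$ on the unit cube, for all inputs. One *sweep* performs the following assignments in order.

- (a) For each tape, store the two positive parts in (2).
- (b) For each $\sigma$ and $l$, set $y_{\sigma,l}\leftarrow(\Phi_{\sigma,l}(\gamma)-C_0\nu_\sigma)^+$.
- (c) For each $l$, set $\gamma_l\leftarrow(\sum_\sigma y_{\sigma,l})^+$.
- (d) Set an output register to $(2\sum_{q\text{ marked}}\gamma_q-1)^+$.

Start with all registers zero. After sweep $t\le T$, the vector $\gamma$ codes configuration $t$, and all registers have stayed in $[0,2]$. The argument of the positive part in (d) is $1$ if $t$ is marked and $-1$ otherwise.

Call these the *work registers*, and rename them $y_5,\dots,y_{n-1}$ in order of assignment. Thus $y_{n-1}$ is the output. Let $y_h$ be the indicator of the halting state. Each assignment has the form

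$$
y_j\leftarrow\Big(\beta_j+\sum_{i\ne j}\alpha_{ji}y_i\Big)^+,
$$

where $i$ ranges over work registers. The input affects only one constant $\beta_j$, which equals its code $\beta\in[0,1]$.

We now add five control registers and a small parameter $\eta$. A sweep of the *full program* updates $y_1,\dots,y_n$ in order:

$$
\begin{aligned}
&y_1\leftarrow y_n^+,\qquad y_2\leftarrow(y_n+\eta y_1)^+,\qquad y_3\leftarrow y_n^+,\qquad y_4\leftarrow(y_n-y_h)^+,\\
&y_j\leftarrow\Big(\beta_jy_4+\sum_{i\ne j}\alpha_{ji}y_i-C(2y_1-y_4-y_n)\Big)^+\qquad(5\le j\le n-1),\\
&y_n\leftarrow y_4^+.
\end{aligned}\tag{3}
$$

Here $C=2+2\max(|\beta_j|+\sum_i|\alpha_{ji}|)$, with the maximum taken over $j$ and over $\beta\in[0,1]$. The term containing $C$ will clear the work registers at start-up and after halting. We call $y_1,y_2,y_3$ the *guards*.

Every assignment in (3) has the homogeneous form $y_j\leftarrow(\sum_{i\ne j}a_{ji}y_i)^+$. Let $A\ge1$ be an integer bounding all $|a_{ji}|$ for $|\eta|\le1$ and $\beta\in[0,1]$.

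### 3.2. A Single Recurrence

Set

$$
N=4^n,\qquad L=8n^2A,\qquad s_j=(4^{j-1}-1)/3\quad(j\in[n]),
$$

so that $s_1,s_2,s_3=0,1,5$. Register $j$ will occupy the positions congruent to $s_j$ modulo $N$. A sum of three of the $s_j$ is smaller than $N$. Uniqueness of base-4 expansions therefore gives

$$
s_i+s_j+s_l\equiv s_{i'}+s_{j'}+s_{l'}\pmod N\ \Longrightarrow\ \{i,j,l\}=\{i',j',l'\}\text{ as multisets.} \tag{4}
$$

In particular, the differences $s_j-s_i$ with $i\ne j$ are distinct and nonzero modulo $N$. Let $\Lambda\subset[N-1]$ be the set of their residues. For each lag $d\in[N-1]$, define

$$
w_d=\begin{cases}a_{ji}&\text{if }d\equiv s_j-s_i\pmod N,\\ -L&\text{if }d\notin\Lambda.\end{cases}
$$

Positive differences $s_j-s_i$ are at most $s_n$ and are congruent to 0 or 1 modulo 4. Also $N-s_n>s_n+2$. Together with (3), this gives

$$
w_1=\eta,\qquad w_{s_j+2}=w_{N-2}=w_{N-3}=-L\ \ (j\in[n]),\qquad w_{N-1}=w_{N-4}=w_{N-5}=0. \tag{5}
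$$

In particular $w_2=w_3=-L$. The next lemma says that an approximate negative impulse starts an exact computation.

**Lemma 2.** *Let $\delta=1/(100N)$. Suppose that $|\eta|\le\delta$, $\xi(-2)=-1$, and $|\xi(-j)|\le\delta$ for all $j\in[N-1]\setminus\{2\}$. For $b\ge0$, define*

$$
g(b)=\sum_{d=1}^{N-1}w_d\,\xi(b-d),\qquad \xi(b)=g(b)^+. \tag{6}
$$

*For every integer $1\le t\le T$, the number $g(Nt+s_{n-1})$ is positive if $t$ is marked and negative otherwise. If $T<\infty$, then $g(b)=0$ for all $b\ge N(T+3)$.*

The proof is in Appendix B.

### 3.3. Two Cost Distributions

Write $w(z)=\sum_dw_dz^d=\eta z+w^\circ(z)$. By (5), the positive coefficients of $w^\circ$ occur at degrees $2<d<N-2$, and their sum is at most $n^2A\le L$. For such $d$ and $z\ge0$, we have $z^d\le z^2+z^{N-2}$. Since $w_2=w_{N-2}=-L$, it follows that $w^\circ\le0$ on $[0,\infty)$.

Thus $1-w^\circ$ has degree $N-2$ and is positive on $[0,\infty)$. By Pólya's theorem (Fact 1 in Appendix A), we can find $M\ge1$ such that $(1+z)^M(1-w^\circ(z))$ has positive coefficients in all degrees $0,\dots,M+N-2$. Choose one $M$ that works for both $\beta=0$ and $\beta=1$. It then works for every input, because $w^\circ$ is affine in $\beta$. Put $m=M+N-1$.

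For rational $\varepsilon>0$, define

$$
H_1(z)=(1+\varepsilon z)^M,\qquad H_2(z)=H_1(z)\big(1-w(\varepsilon z)\big),
$$

$$
P_i(z)=1-(1-z)H_i(z)=\sum_{j=1}^mp_{ij}z^j\qquad(i=1,2). \tag{7}
$$

We will always choose a rational $\eta=\eta(\varepsilon)=O(\varepsilon)$. Asymptotic notation refers to $\varepsilon\to0$ with the machine and input fixed.

For $j\le\deg H_i$, the coefficient of $z^j$ in $H_i$ is $\varepsilon^j$ times a number with a positive limit. For small $\varepsilon$, these coefficients are therefore positive and decreasing, and the first is 1. The $p_{ij}$ are their successive differences. Hence $P_i$ generates a probability distribution on $[m]$, with mean $H_i(1)$ and with $p_{i1}=1-O(\varepsilon)$. By construction,

$$
1-P_2(z)=\big(1-w(\varepsilon z)\big)\big(1-P_1(z)\big). \tag{8}
$$

## 4. Analysis of the Optimal Policy

### 4.1. Simulation by Two Arms

Let $s=s_{n-1}+1$. The integers $m$, $N$ and $s$ depend on the machine but not on the input.

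**Theorem 3.** *Given a machine and an input, one can compute a two-armed bandit with costs in $[m]$, in which both arms always pay reward 1 and have the same mean cost, such that:*

*(I) For every integer $1\le t\le T$, exactly one arm is optimal at budget $Nt+s$. It is arm 2 if $t$ is marked, and arm 1 otherwise.*

*(II) If $T<\infty$, both arms are optimal at every budget $k>N(T+3)$.*

**Corollary 4.** *There is an absolute constant $m$ such that the following hold for two-armed bandits with unit rewards and costs in $[m]$.*

*(I) No algorithm distinguishes bandits that have a turnpike from bandits that have no eventually periodic optimal policy. The existence of a turnpike is many-one equivalent to the halting problem.*

*(II) Among bandits that have a turnpike, the least threshold is not bounded by any total computable function of the bandit.*

**Corollary 5.** *There is a fixed two-armed bandit with unit rewards for which no deterministic multitape Turing machine, given $k$ in binary, finds an optimal arm in time $O(k/\ln^2k)$.*

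For comparison, the recursion (1) uses $O(k)$ arithmetic operations on a fixed bandit. Corollary 5 needs no complexity assumption. Both corollaries are proved in Appendix C.

The following lemma links the Bellman equation to the recurrence (6). We state it for general boundary values, so that it can be used again in Section 5.

**Lemma 6.** *Let $\eta=O(\varepsilon)$. Suppose that, as $\varepsilon\to0$, each value $Z(k)$ with $k<0$ stays bounded and $Z(-2)-Z(-1)$ has a negative limit. For $k\ge0$, define*

$$
Z(k)=\min_{i=1,2}\sum_jp_{ij}Z(k-j),\qquad D(k)=\sum_j(p_{1j}-p_{2j})Z(k-j). \tag{9}
$$

*Then, for all small $\varepsilon$ and every integer $1\le t\le T$, the number $D(Nt+s)$ is positive if $t$ is marked and negative otherwise. If $T<\infty$, then $D(k)=0$ for $k>N(T+3)$.*

*Proof.* **(S1) Derive a recurrence for the loss.** For all integers $k$, put

$$
x_i(k)=\sum_jp_{ij}Z(k-j)-Z(k).
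$$

Reading $z$ in (8) as the backward shift gives

$$
x_2(k)=x_1(k)-\sum_d\varepsilon^dw_dx_1(k-d).
$$

For $k\ge0$, we have $\min\{x_1(k),x_2(k)\}=0$ and $D(k)=x_1(k)-x_2(k)$. Therefore

$$
D(k)=\sum_d\varepsilon^dw_dx_1(k-d),\qquad x_1(k)=D(k)^+\qquad(k\ge0). \tag{10}
$$

**(S2) Rescale.** Since $p_{11}=1-O(\varepsilon)$, the number

$$
\kappa=-x_1(-1)=Z(-1)-Z(-2)+O(\varepsilon)
$$

has a positive limit. Define $\xi(b)=x_1(b+1)/(\kappa\varepsilon^{b+2})$. Then (10) gives (6), with

$$
D(b+1)=\kappa\,\varepsilon^{b+2}g(b)\qquad(b\ge0). \tag{11}
$$

**(S3) Check the initial values.** By definition $\xi(-2)=-1$. For $3\le j\le N-1$, we have $\xi(-j)=O(\varepsilon^{j-2})$. Finally, (10) gives $D(0)=\varepsilon\eta x_1(-1)+O(\varepsilon^2)=O(\varepsilon^2)$, so $\xi(-1)=O(\varepsilon)$. Lemma 2 thus applies for small $\varepsilon$, and (11) finishes the proof. ∎

*Proof of Theorem 3.* Choose $\eta=-w^\circ(\varepsilon)/\varepsilon$. This is $O(\varepsilon)$, because $w^\circ$ has no terms of degree below 2. Give arm $i$ the cost distribution $P_i$ and reward 1. Since $w(\varepsilon)=0$, both mean costs equal $\mu=(1+\varepsilon)^M$.

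Set $V(k)=-1$ for $k<0$. Then (1) reads $Q_i(k)=1+\sum_{j=1}^mp_{ij}V(k-j)$. The sequence $Z(k)=k/\mu-1-V(k)$ satisfies

$$
\sum_jp_{ij}Z(k-j)=k/\mu-1-Q_i(k)\qquad(k\ge0).
$$

Hence (9) holds with $D=Q_2-Q_1$. For $k<0$ we have $Z(k)=k/\mu$, so $Z(-2)-Z(-1)\to-1$. Lemma 6 gives both claims.

We used the smallness of $\varepsilon$ only to make (7) define distributions, to make $\kappa$ positive, and to meet the hypotheses of Lemma 2. These are finitely many inequalities between computable rational numbers. A suitable $\varepsilon$ is found by trying $1/2,1/3,\dots$ in turn. ∎

### 4.2. Bandits with a Periodic Optimal Policy

The next theorem gives two conditions that rule out such a simulation. It allows any $K$, and rewards may depend on costs.

**Theorem 7.** *(I) If at most one arm has a random cost, some optimal policy is eventually periodic, with period at most $m$.*

*(II) Suppose the best-ratio arm is unique and its possible costs have greatest common divisor 1. Then it is the only optimal arm beyond a computable threshold.*

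The proof is in Appendix D. Part (I) combines Lemma 1 with the classical pigeonhole argument for knapsacks. Part (II) is a turnpike statement of a familiar kind, proved by a standard renewal argument.

### 4.3. Discussions

**(Example 1) One random cost can destroy the turnpike.** Let one arm cost 2 and pay 1. Let another pay $7/10$ and cost 1 or 2 with equal probability. Their ratios are $1/2$ and $7/15$. Induction in (1) gives

$$
V(2k)=k,\qquad V(2k+1)=k+\tfrac25-\tfrac1{20}2^{-k}.
$$

The best-ratio arm is the only optimal arm at positive even budgets, and it is strictly suboptimal at every odd budget. So "periodic" cannot be replaced by "constant" in Theorem 7(I), and the divisor condition in (II) cannot be dropped.

**(Example 2) Breaking the tie.** In Theorem 3, both arms have cost 1 with positive probability. If one reward is lowered slightly, Theorem 7(II) restores a turnpike. However, the preferences in Theorem 3(I) are strict, so any finite part of the computation survives a small enough change.

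Our results concern exact optimality. By (11), the difference between the two arms decays exponentially in the budget, so the approximation lemma and the regret bounds of [1] are unaffected. Theorem 3 also holds if the overdrawing pull is rewarded, as in [5], since this adds exactly 1 to the reward of every policy.

## 5. Bandits with a Unique Best Ratio

We now remove the tie for the best ratio. The idea is to replace the inferior arm of Example 1 by two nearly identical arms, which compete at the odd budgets.

**Theorem 8.** *Given a machine and an input, one can compute a three-armed bandit with deterministic rewards and costs in $[2m]$ such that:*

*(I) Arm 3 has a deterministic cost and is the unique best-ratio arm. It is the only optimal arm at positive even budgets, and it is never optimal at odd budgets.*

*(II) The statements of Theorem 3(I) and (II) hold for arms 1 and 2, with each budget $k$ replaced by $2k+1$.*

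*Consequently, the existence of an eventually periodic optimal policy is undecidable for three-armed bandits with a unique best ratio, even on a fixed grid.*

*Proof.* **(S1) Define the arms.** Arm 3 costs 2 and pays 1. In this proof, $p_{ij}$ keeps its meaning from (7). Arm $i\in\{1,2\}$ costs $2j$ with probability $2^{-j}p_{ij}$, and costs 1 with the remaining probability $\lambda_i=1-P_i(1/2)$.

For a polynomial $f=\sum_jf_jz^j$, let $\Psi(f)=\sum_j(j-\frac25)2^{-j}f_j$. Choose

$$
\eta=-\frac{\Psi\big((1-z)H_1(z)\,w^\circ(\varepsilon z)\big)}{\varepsilon\,\Psi\big(z(1-z)H_1(z)\big)}.
$$

The numerator is $O(\varepsilon^2)$ and $\Psi(z-z^2)=-1/10$, so $\eta=O(\varepsilon)$. By (8), this choice makes $\Psi(P_1)=\Psi(P_2)$. We let arms 1 and 2 pay the common reward

$$
r=\tfrac25+\Psi(P_i)=\sum_jj\,2^{-j}p_{ij}+\tfrac25\lambda_i. \tag{12}
$$

As $\varepsilon\to0$, we have $r\to7/10$ and $\lambda_i\to1/2$, and the ratios of arms 1 and 2 tend to $7/15$. For small $\varepsilon$, arm 3 is therefore the unique best-ratio arm, and $r+\frac25\lambda_i<1$.

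**(S2) Define a candidate value function.** Set $Z(k)=2^k(k+\frac25+r)$ for $k<0$, and extend $Z$ by (9). Then $Z(-1)\to1/20$ and $Z(-2)\to-9/40$, so Lemma 6 applies.

For $0\le k<m$, we have $Z(k)=Z(k-1)+O(\varepsilon)$. For small $\varepsilon$, these $m$ values lie in $[0.04,0.06]$. By (9), all later values lie there too. We claim that, for $k\ge0$,

$$
V(2k)=k,\qquad V(2k+1)=k+\tfrac25-2^{-k}Z(k). \tag{13}
$$

We prove this by induction on the budget, starting from $V(0)=0$.

**(S3) Even budgets.** For $k\ge1$, we have $Q_3(2k)=k$. For $i=1,2$,

$$
Q_i(2k)\le\lambda_i\big(r+k-1+\tfrac25\big)+(1-\lambda_i)(r+k-1)<k.
$$

**(S4) Odd budgets.** For $k\ge0$ and $i=1,2$,

$$
Q_i(2k+1)=\lambda_i(r+k)+\sum_{j=1}^m2^{-j}p_{ij}\Big(r+k-j+\tfrac25-2^{j-k}Z(k-j)\Big).
$$

Here the terms with $j>k$, which correspond to overdrawing, vanish by the choice of the boundary values of $Z$. Using (12), we obtain

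$$
Q_i(2k+1)=k+\tfrac25-2^{-k}\sum_jp_{ij}Z(k-j). \tag{14}
$$

The larger of these two numbers is the value claimed in (13). Arm 3 is strictly worse. Indeed, $Q_3(1)=0$, and for $k\ge1$,

$$
Q_3(2k+1)=k+\tfrac25-2^{-k}\cdot2Z(k-1),\qquad 2Z(k-1)\ge0.08>Z(k).
$$

This proves (13) and (I). By (14), $Q_2(2k+1)-Q_1(2k+1)=2^{-k}D(k)$, so Lemma 6 gives (II). As before, $\varepsilon$ is subject to finitely many checkable conditions.

Finally, apply the construction to the machine of Appendix C.1. If it halts, pulling arm 3 at even budgets and arm 1 at odd budgets is eventually optimal. Otherwise, no optimal policy is eventually periodic along the progression $2(Nt+s)+1$. ∎

## 6. Conclusions

We have studied the exact policy behind the benchmark $R^*$ of budgeted bandits. With at most one random cost, an optimal policy can be chosen eventually periodic. With two random costs, it can carry out an arbitrary computation, even when the rewards are deterministic.

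Three questions remain open. First, our results do not settle the case of exactly two arms with random costs and different ratios, where the costs of the better arm share a divisor larger than 1. Second, the grid in Corollary 4 is very large, and we do not know the smallest grid on which the turnpike problem is undecidable. Third, the construction relies on discrete costs, and we do not know whether it has an analogue for costs with densities.

## Appendix A. Important Facts

**Fact 1 (Pólya's theorem [16], in one variable).** If a real polynomial $F$ is positive on $[0,\infty)$, then for all large $M$, the coefficients of $(1+z)^MF(z)$ in degrees $0,\dots,M+\deg F$ are positive.

**Fact 2 (efficient universal simulation [17]).** There is a multitape machine that, given the description of any deterministic multitape machine and an input, simulates $t\ge2$ of its steps in $O(t\ln t)$ steps. The constant depends only on the simulated machine.

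## Appendix B. Proof of Lemma 2

Call $b\ge0$ a *register position* if $b=Nt+s_j$ for some $t\ge0$ and $j\in[n]$. Otherwise call it *idle*. The contribution of the initial values to $g(b)$ is

$$
e(b)=\sum_{b<d<N}w_d\,\xi(b-d),
$$

which vanishes for $b\ge N-1$. Every $|w_d|$ is at most $L$, so the terms not involving $\xi(-2)$ total at most $NL\delta=L/100$ in absolute value. By (5),

$$
e(b)\le1.01L\ \text{ for all }b\ge0,\qquad e(s_j)\in[0.99L,\,1.01L]\ \text{ for all }j\in[n]. \tag{B.1}
$$

Run the full program (3) from zero registers, with sweeps numbered $0,1,2,\dots$. In sweep 0 only, add $e(s_j)$ inside the positive part that defines $y_j$. We first describe this run, and then show that $\xi$ reproduces it.

**(S1) Describe the run.**

*Sweep 0.* By (B.1), the values $y_1,y_3,y_4$ lie in $[0.99L,1.01L]$, and $y_2\in[0.97L,1.03L]$. Register $y_n$ is still zero when the work registers are updated. Inductively they all remain zero, because the argument for $y_j$ is at most

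$$
1.01L(1+|\beta_j|)-0.97CL<0.
$$

Finally $y_n$ receives a value $U\in[1.98L,2.02L]$.

*Sweeps $1\le t\le T$.* When $y_4$ is updated, $y_h=0$. Thus $y_1=y_3=y_4=y_n=U$ and $y_2=(1+\eta)U$. The term containing $C$ vanishes. By homogeneity, the work registers and their arguments are exactly $U$ times those in sweep $t$ of (a)–(d).

*Sweep $T+1$, if $T<\infty$.* The guards receive the same values as before. Now $y_h=U$, so $y_4=0$. The argument for each work register is at most $2U\sum_i|\alpha_{ji}|-CU<0$. Hence all work registers become zero, and so does $y_n$. In later sweeps every value written is zero.

In particular, all values written are at most $2U$, and $e(b)\le U$. The guards receive values at least $U/3$ in sweeps $0,\dots,T+1$, and in every sweep if $T=\infty$.

**(S2) Find a guard for each idle residue.** We claim that for each $x\in\{0,\dots,N-1\}\setminus\{s_1,\dots,s_n\}$, there is $l\in\{1,2,3\}$ with $s_l<x$ and $x-s_l\notin\Lambda$.

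For $x=2,3$ take $l=1$, and for $x=4$ take $l=2$. Suppose that $x>5$ and that all three choices fail. Write

$$
x\equiv s_1+s_j-s_i\pmod N,\qquad i\ne j.
$$

Since $x$ is idle, $i\ne1$. For $l\in\{2,3\}$, we also have $x\equiv s_l+s_{j'}-s_{i'}$ for some $i',j'$. By (4),

$$
\{1,j,i'\}=\{l,j',i\}.
$$

As $i\notin\{1,j\}$, this forces $i'=i$, and then $j=l$. The same $j$ cannot equal both 2 and 3, which proves the claim.

**(S3) Induct on the position.** We show that $\xi(b)=0$ at idle positions, and that $\xi(Nt+s_j)$ is the value written to $y_j$ in sweep $t$. Assume this for all nonnegative positions before $b$.

Suppose $b=Nt+s_j$. The register positions among $b-1,\dots,b-N+1$ hold the latest values of those $y_i$, $i\ne j$, that have already been written. Their weights are $a_{ji}$. Idle positions contribute zero, and negative positions contribute $e(b)$. So $g(b)$ is exactly the argument for $y_j$ in sweep $t$.

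Suppose $b$ is idle and $b<N(T+2)$. By (S2), an earlier guard in the same sweep contributes with weight $-L$. At most $n$ register positions contribute in total, and each weight is at most $A$. Therefore

$$
g(b)\le U+2nAU-LU/3<0.
$$

Suppose $b$ is idle and $b\ge N(T+2)$. The only possibly nonzero values within reach are the guards of sweep $T+1$. They lie at lags at least $N-5$, where all weights are nonpositive by (5). Hence $g(b)\le0$.

This completes the induction. For $1\le t\le T$, the number $g(Nt+s_{n-1})$ equals $U$ if $t$ is marked and $-U$ otherwise. If $T<\infty$, then $\xi$ vanishes from $N(T+2)$ onward, so $g$ vanishes from $N(T+3)$ onward. ∎

## Appendix C. Proofs of Corollaries 4 and 5

### Appendix C.1. Proof of Corollary 4

Take a universal machine and add one tape. In parallel with the computation, the new head moves back and forth over a block of ones, lengthening it at each turn. Mark the states in which it turns. Until the machine halts, the marked times follow a computable infinite sequence that is independent of the input and has unbounded gaps. Apply Theorem 3 to this fixed machine, so that $m$ is an absolute constant.

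If the machine halts, the bandit has a turnpike. Otherwise, for every optimal policy $\pi$, the sequence $\pi(Nt+s)$ takes the value 2 infinitely often and with unbounded gaps. It is then not eventually periodic, and neither is $\pi$. This reduces the halting problem to the distinction in (I). Conversely, by Lemma 1, a turnpike exists exactly when a search for its finite certificate terminates.

For (II), suppose one arm is optimal at all $k\ge k_0$. Then the run cannot contain both a marked and an unmarked time $t$ with $Nt+s\ge k_0$. So $T$ is bounded by a computable function of $k_0$. A computable bound on $k_0$ would therefore decide halting. ∎

### Appendix C.2. Proof of Corollary 5

We first use the usual diagonal argument. For $l\ge1$, let $a$ be the exponent of 2 in $l$. Run the simulator of Fact 2 for $2^l$ steps on machine number $a$ with input $1^l$. Put $l$ in $S$ unless the simulation accepts within this time.

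Membership in $S$ is decidable in time $O(2^l)$. It is not decidable in time $O(2^l/l^2)$. A machine with that running time would be fully simulated for all large $l$, and its number occurs as $a$ for infinitely many $l$.

Now build a nonhalting machine that works in phases. For a sufficiently large constant $c$, it initializes in $c$ steps, and phase $l$ takes $c2^{l-1}$ steps and ends at time $c2^l$. Two extra tapes keep the time: a block of $2^{l-1}$ ones is erased at one cell per $c$ steps, while a block twice as long is written on the other tape. During phase $l$, the machine decides whether $l\in S$, clears its work tapes, and waits. Its state at time $c2^l$ is marked exactly when $l\in S$.

In the bandit of Theorem 3, the optimal arm at $k=Nc2^l+s$ reveals whether $l\in S$. An algorithm running in time $O(k/\ln^2k)$ would decide $S$ in time $O(2^l/l^2)$, a contradiction. ∎

## Appendix D. Proof of Theorem 7

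**Part (I).** Number the arms so that every arm $a\ge2$ has a deterministic cost $c_a$, and arm 2 has the best ratio among these. Lemma 1 gives the following implication for $k\ge2m$:

$$
\text{arm }a\ge2\text{ is optimal at }k\text{ and arm 1 is not}\ \Longrightarrow\ \text{arm 1 is not optimal at }k-c_a. \tag{D.1}
$$

Suppose that arm 1 is not optimal at some $k\ge m^2+2m$. Follow an optimal policy for $c_2$ pulls. By (D.1), all of them use arms $a\ge2$.

Two of the $c_2+1$ partial sums of their costs agree modulo $c_2$. So a nonempty block of these pulls has total cost divisible by $c_2$. Replace the block by pulls of arm 2 with the same total cost, and move these pulls to the front. The remaining budget is unchanged and the expected reward does not decrease. Hence arm 2 is optimal at $k$, and by (D.1), arm 1 is not optimal at $k-c_2$.

Now consider a residue class modulo $c_2$, beyond $m^2+2m$. If arm 1 is optimal at one budget of the class, it is optimal at all later ones. If this never happens, arm 2 is optimal throughout. So some optimal policy is eventually constant on each class.

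**Part (II).** Let arm 1 have the best ratio $\rho$. Put $\Delta_i=\rho\mu_i^c-\mu_i^r$ and $Y(k)=\rho k-V(k)$. For $k\ge m$, equation (1) becomes

$$
Y(k)=\min_i\Big\{\Delta_i+\sum_jp_{ij}Y(k-j)\Big\},\qquad \Delta_1=0,\quad\Delta_i>0\ \ (i\ge2). \tag{D.2}
$$

Thus $Y(k)$ lies between the smallest and the largest of the preceding $m$ values. Hence $Y$ is bounded, and the difference $\omega(k)$ between these two extremes is nonincreasing.

Let $\bar Y=\limsup_kY(k)$, and choose $k_l\to\infty$ with $Y(k_l)\to\bar Y$. The inequality $Y(k)\le\sum_jp_{1j}Y(k-j)$ forces $Y(k_l-j)\to\bar Y$ whenever $p_{1j}>0$. By iteration, the same holds for every $j$ that is a sum of possible costs of arm 1. Their greatest common divisor is 1, so such sums include $m$ consecutive integers. Therefore $\omega(k)\to0$.

Run (1) until $\omega(k)<\min_{i\ge2}\Delta_i$. By (D.2), arm 1 is the only optimal arm at this budget and at all larger ones. ∎
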